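# A short proof of duality for the Robust CVaR

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex programming; Robust optimization; Conditional Value-at-Risk

## Abstract

The Robust Conditional Value-at-Risk (Robust CVaR) of an integrable position is its largest CVaR over mixtures of $r$ probability measures with bounded densities, when the mixture weights range over a ball of an arbitrary norm. Fertis, Baes and Lüthi gave a dual problem for this quantity with no duality gap. We give a short, self-contained proof of their theorem, on any probability space and at every level $\beta\in[0,1)$. We take one supergradient of a concave function of at most $r+1$ real variables, and read off the dual constraints by evaluating the supergradient inequality at $r$ explicit points. No weak-* compactness, conic duality, minimax theorem or prior formula for CVaR is used. For $\beta>0$, the same step produces an optimal dual solution.

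## 1. Introduction

Conditional Value-at-Risk (CVaR) measures the average loss of a financial position in its worst outcomes. It is coherent in the sense of Artzner et al. (1999), and the minimization formula of Rockafellar and Uryasev (2000, 2002) makes it convenient to optimize. Its value depends on a probability measure, which in practice is known only approximately. One remedy is to model this measure as a mixture with uncertain weights, and to take the worst CVaR over the plausible weights. Portfolio selection then becomes a min-max problem, and a dual of the inner maximization is needed to turn it into a single minimization.

Zhu and Fukushima (2009) obtained such reformulations for unrestricted mixture weights, and for discrete distributions under box or ellipsoidal uncertainty. Fertis et al. (2012, Theorem 3.1) treated a general probability space and an arbitrary norm on the weights. They write the problem as a conic program over $L^\infty$ and invoke a closedness criterion for the absence of a duality gap (Barvinok, 2002). To verify the criterion, they use compact bases of cones and the theorems of Alaoglu and Tikhonov.

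The shortest route to this theorem that we know from earlier work extends the approach of Zhu and Fukushima, and has three steps:

1. The Rockafellar–Uryasev formula writes the CVaR of each mixture as a minimum over a threshold.
2. A minimax theorem (Fan, 1953; Sion, 1958) exchanges this minimum with the maximum over the weights.
3. Conic or Fenchel duality, as in Ben-Tal et al. (2015) and Postek et al. (2016), dualizes the maximum over the intersection of a simplex and a ball.

Each step is itself a duality theorem. The minimax step is also used in related models (Bartl et al., 2020; Shyamalkumar and Wang, 2026).

In this paper, one supergradient replaces all three steps. We let two data of the problem vary: the total mass of the test density and the center of the ball. The optimal value is a concave function of these $r+1$ numbers. For $\beta>0$, its slopes are the dual variables, and testing them against one tail event under each of the $r$ measures gives the $r$ dual constraints. The only result of convex analysis we need is that a concave function on $\mathbb R^n$ has a supergradient at any point near which it is finite. We include its short proof.

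The underlying method is classical. Multipliers are obtained as slopes of a value function in Luenberger (1969) and Rockafellar (1970, 1974), and Zhang et al. (2022) use the value as a function of the radius to shorten the proof of duality for Wasserstein ambiguity sets. Indicators of tail events, and the reduction of a problem over functions to finite-dimensional convexity, belong to the Neyman–Pearson theory (Dantzig and Wald, 1951). Our contribution is the choice of perturbation and test points for the Robust CVaR, which we have not found elsewhere.

The remaining sections are organized in this way:

- Section 2 defines the Robust CVaR, and states and proves the duality theorem.
- Section 3 derives the Rockafellar–Uryasev formula, the case of zero radius, the existence of a worst-case scenario, and the portfolio problem. The proof of the theorem uses none of these.
- Section 4 concludes, and Appendix A proves the existence of supergradients.

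## 2. Robust Conditional Value-at-Risk

We first recall the model of Fertis et al. (2012), and then prove their theorem.

### 2.1. Definition

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. We write $E$ for the expectation under $\mathbb P$, and $L^1$, $L^\infty$ for the corresponding spaces. Inequalities between random variables hold $\mathbb P$-a.s., and $a^+=\max\{a,0\}$.

Fix a position $X\in L^1$ and a level $\beta\in[0,1)$. If $P$ is a probability measure with density $p=dP/d\mathbb P\in L^\infty$, then

$$
\mathrm{CVaR}_{\beta,P}(X)=\sup\Big\{E[-GX]\ :\ G\in L^\infty,\ \ 0\le G\le \frac{p}{1-\beta},\ \ E[G]=1\Big\}.
$$

Let $P_1,\dots,P_r$ be probability measures with densities $p_1,\dots,p_r\in L^\infty$. Let $\Delta_r=\{\xi\in\mathbb R^r_+:\sum_k\xi_k=1\}$, with vertices $e_1,\dots,e_r$. For $\xi\in\Delta_r$, put $P_\xi=\sum_k\xi_kP_k$ and $p_\xi=\sum_k\xi_kp_k$. Fix nominal weights $\xi_0\in\Delta_r$, a radius $\phi>0$, and a norm $\|\cdot\|$ on $\mathbb R^r$, with dual norm $\|v\|_*=\max_{\|y\|\le1}v^Ty$.

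The Robust CVaR of $X$ is the supremum of $\mathrm{CVaR}_{\beta,P_\xi}(X)$ over $\xi\in\Delta_r$ with $\|\xi-\xi_0\|\le\phi$. In other words, it is the optimal value $R$ of

$$
\begin{aligned}
\sup_{\xi\in\Delta_r,\ G\in L^\infty}\quad & E[-GX]\\
\text{s.t.}\quad & 0\le G\le \frac{p_\xi}{1-\beta},\\
& E[G]=1,\qquad \|\xi-\xi_0\|\le\phi .
\end{aligned}
\tag{2.1}
$$

### 2.2. Dual problem

The dual of Problem (2.1) is

$$
\begin{aligned}
\inf_{\eta,t\in\mathbb R,\ v\in\mathbb R^r,\ Z\in L^1}\quad & \eta+t+\phi\|v\|_*+\xi_0^Tv\\
\text{s.t.}\quad & t+v_k\ge\frac{1}{1-\beta}E_{P_k}[Z],\qquad k=1,\dots,r,\\
& Z\ge-\eta-X,\qquad Z\ge0 .
\end{aligned}
\tag{2.2}
$$

The first assertion below is Theorem 3.1 of Fertis et al. (2012).

**Theorem 2.1.** *In the setting of Section 2.1, Problems (2.1) and (2.2) have the same finite optimal value. If $\beta>0$, the infimum in (2.2) is attained.*

**Proof.** If $(\xi,G)$ and $(\eta,t,v,Z)$ are feasible, then

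$$
E[-GX]\le\eta+E[GZ]\le\eta+\sum_{k=1}^r\xi_k\frac{E_{P_k}[Z]}{1-\beta}\le\eta+t+\xi^Tv\le\eta+t+\phi\|v\|_*+\xi_0^Tv .
\tag{2.3}
$$

So the dual value is at least $R$.

For the converse, let $W(s,c)$, for $s\in\mathbb R$ and $c\in\mathbb R^r$, be the optimal value of (2.1) with its last two constraints replaced by

$$
E[G]=s,\qquad\|\xi-c\|\le\phi ,
$$

where $\sup\emptyset=-\infty$. Thus $W(1,\xi_0)=R$. The constraints are jointly convex in $(\xi,G,s,c)$ and the objective is linear, so $W$ is concave. It is bounded above by $\max_kE_{P_k}[|X|]/(1-\beta)$. It is finite whenever $0\le s\le1/(1-\beta)$ and $\|c-\xi_0\|\le\phi$, because $(\xi_0,\,s\,p_{\xi_0})$ is then feasible.

*(a) Suppose that $\beta>0$.* Then $W$ is finite near $(1,\xi_0)$, so it has a supergradient $(\eta,v)$ there (Proposition A.1):

$$
W(s,c)\le R+\eta(s-1)+v^T(c-\xi_0)\qquad\text{for all }s,c.
\tag{2.4}
$$

Choose $y$ with $\|y\|\le\phi$ and $v^Ty=\phi\|v\|_*$, and set

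$$
Z=(-\eta-X)^+,\qquad t=R-\eta-\phi\|v\|_*-\xi_0^Tv,\qquad G_k=\frac{p_k}{1-\beta}\,\mathbf 1_{\{-X>\eta\}} .
$$

The pair $(e_k,G_k)$ is feasible for $s=E[G_k]$ and $c=e_k-y$. At this point, (2.4) gives $E[-G_kX]\le\eta E[G_k]+t+v_k$, that is,

$$
\frac{E_{P_k}[Z]}{1-\beta}=E[G_k(-\eta-X)]\le t+v_k .
$$

Hence $(\eta,t,v,Z)$ is feasible in (2.2). Its objective value is $R$, by the choice of $t$.

*(b) Suppose that $\beta=0$.* Let $v$ be a supergradient of $W(1,\cdot)$ at $\xi_0$, and choose $y$ as before. The pair $(e_k,p_k)$ is feasible for $s=1$ and $c=e_k-y$, so

$$
E_{P_k}[-X]\le R+v_k-\phi\|v\|_*-\xi_0^Tv .
$$

For any $\eta\in\mathbb R$, set $\varepsilon(\eta)=\max_kE_{P_k}[(\eta+X)^+]$ and

$$
Z=(-\eta-X)^+=-\eta-X+(\eta+X)^+,\qquad t=R+\varepsilon(\eta)-\eta-\phi\|v\|_*-\xi_0^Tv .
$$

Then $E_{P_k}[Z]\le t+v_k$ for every $k$, so $(\eta,t,v,Z)$ is feasible, with objective value $R+\varepsilon(\eta)$. By dominated convergence, $\varepsilon(\eta)\to0$ as $\eta\to-\infty$. $\square$

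The limit in (b) cannot be avoided. Take $\beta=0$, $r=1$, $P_1=\mathbb P$, and $X\in L^1$ not essentially bounded above. Then $R=E[-X]$, while every feasible point of (2.2) has objective value at least

$$
\eta+E[(-\eta-X)^+]=R+E[(\eta+X)^+]>R .
$$

So, at $\beta=0$, the dual must in general be written with an infimum.

The proof also bypasses a problematic step of the original argument, which treats $\{G\in L^\infty:G\ge0,\ E[G]=1\}$ as weak-* compact. This set contains $\mathbf 1_A/\mathbb P(A)$ for every event $A$ of positive probability. If such events can have arbitrarily small probability, the set is unbounded in $L^\infty$, and hence not weak-* compact.

## 3. Consequences

The formula of Rockafellar and Uryasev, which is the starting point of the minimax route, is here a special case of the theorem. We keep the assumptions $X\in L^1$ and $\beta\in[0,1)$.

**Proposition 3.1.** *If $P$ is a probability measure with a density in $L^\infty$, then*

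$$
\mathrm{CVaR}_{\beta,P}(X)=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac{1}{1-\beta}E_P[(-\eta-X)^+]\Big\},
\tag{3.1}
$$

*and the infimum is attained if $\beta>0$. Moreover, Theorem 2.1 remains true for $\phi=0$.*

**Proof.** Apply Theorem 2.1 with $r=1$ and $P_1=P$, so that $\xi_0=1$. For fixed $\eta$, an optimal choice in (2.2) is $Z=(-\eta-X)^+$, $v=0$ and $t=E_P[Z]/(1-\beta)$. This proves the first statement.

Now let $r$ be arbitrary and $\phi=0$, so that $R=\mathrm{CVaR}_{\beta,P_{\xi_0}}(X)$. Inequality (2.3) still holds. For any $\eta$, the choice $Z=(-\eta-X)^+$, $t=0$, $v_k=E_{P_k}[Z]/(1-\beta)$ is feasible in (2.2). Its objective value is the expression in braces in (3.1), with $P=P_{\xi_0}$. The second statement therefore follows from the first. $\square$

Fertis et al. write Problem (2.1) with a maximum. For completeness, we justify this with the usual quantile construction.

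**Proposition 3.2.** *The supremum in (2.1) is attained.*

**Proof.** By (3.1), the map $\xi\mapsto\mathrm{CVaR}_{\beta,P_\xi}(X)$ is an infimum of affine functions, and hence upper semicontinuous. It therefore attains the value $R$ at some point $\xi$ of the compact set $\{\xi\in\Delta_r:\|\xi-\xi_0\|\le\phi\}$.

If $\beta=0$, then $G=p_\xi$ is the only feasible density for this $\xi$, so it is optimal. If $\beta>0$, choose $q\in\mathbb R$ with $P_\xi(-X>q)\le1-\beta\le P_\xi(-X\ge q)$. Then choose $\lambda\in[0,1]$ so that

$$
G=\frac{p_\xi}{1-\beta}\big(\mathbf 1_{\{-X>q\}}+\lambda\mathbf 1_{\{-X=q\}}\big)
$$

satisfies $E[G]=1$. The pair $(\xi,G)$ is feasible, and (3.1) gives

$$
E[-GX]=q+\frac{1}{1-\beta}E_{P_\xi}[(-q-X)^+]\ge R .\qquad\square
$$

Finally, consider assets $X_1,\dots,X_m\in L^1$, and apply Theorem 2.1 to $X=\sum_j\theta_jX_j$ for each $\theta\in\Delta_m$. The infimum of the Robust CVaR over all these portfolios is then the value of

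$$
\begin{aligned}
\inf_{\theta\in\Delta_m,\ \eta,t\in\mathbb R,\ v\in\mathbb R^r,\ Z\in L^1}\quad & \eta+t+\phi\|v\|_*+\xi_0^Tv\\
\text{s.t.}\quad & t+v_k\ge\frac{1}{1-\beta}E_{P_k}[Z],\qquad k=1,\dots,r,\\
& Z\ge-\eta-\sum_{j=1}^m\theta_jX_j,\qquad Z\ge0 .
\end{aligned}
$$

This is the portfolio problem (3.17) of Fertis et al. (2012).

## 4. Conclusions

Although the Robust CVaR is defined by an optimization problem over $L^\infty$, its duality theorem requires only $r+1$ scalar multipliers. For $\beta>0$ and $\phi>0$, they form a supergradient of the optimal value with respect to the total mass and the center of the ball. The remaining dual variables are given by explicit formulas, and the case $\beta=0$ needs one further limit. Discrete and continuous distributions, and all norms, are handled by the same argument.

## Appendix A. Mathematical background

The following fact is standard (Rockafellar, 1970, Theorem 23.4). We recall the classical proof by one-dimensional Hahn–Banach extensions.

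**Proposition A.1.** *Let $F:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ be concave, and finite in a neighborhood of $x_0$. Then $F$ has a supergradient at $x_0$, that is, a vector $g$ such that $F(x)\le F(x_0)+g^T(x-x_0)$ for all $x\in\mathbb R^n$.*

**Proof.** We may assume that $x_0=0$ and $F(0)=0$. Suppose that a linear function $\ell$ on a subspace $V$ satisfies $F\le\ell$ on $V$, as is the case for $V=\{0\}$. Let $e\notin V$. For $x,x'\in V$ and $a,b>0$, the point $(bx+ax')/(a+b)$ lies in $V$ and is a convex combination of $x+ae$ and $x'-be$. Concavity gives $bF(x+ae)+aF(x'-be)\le b\ell(x)+a\ell(x')$, or

$$
\frac{F(x+ae)-\ell(x)}{a}\le\frac{\ell(x')-F(x'-be)}{b}.
$$

Both sides are finite when $x=x'=0$ and $a,b$ are small. So some real number lies between the supremum of the left side and the infimum of the right side. Taking this number as $\ell(e)$ extends $\ell$ to $V+\mathbb Re$ and preserves $F\le\ell$. After $n$ such steps, $\ell$ is defined on all of $\mathbb R^n$. $\square$
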